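\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A sum--of--squares proof of decay for the inverse of a triangular Toeplitz matrix with monotone, slowly decaying elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the elements of a half--infinite triangular Toeplitz matrix decrease monotonically to zero and have an infinite sum.
Ford, Savostyanov and Zamarashkin showed that the elements of the inverse matrix and their partial sums then tend to zero; this is also the infinite--mean case of the discrete renewal theorem.
We deduce the result in a few lines from one finite identity, which says that a certain weighted sum of squares equals $2.$
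The identity is checked by expanding the squares, and nothing about the sign or size of the partial sums has to be known in advance.
\par {\it AMS:} 15A09, 15B05, 60K05
\end{abstract}

\section{Introduction}
Let a real sequence $a=\{a_k\}_{k=0}^\infty,$ normalised by $a_0=1,$ generate the triangular Toeplitz matrix $A,$ and write
\[
 A = \begin{bmatrix}
       a_0 & & & \\
       a_1 & a_0 & & \\
       a_2 & a_1 & a_0 & \\
       \cdot & \cdot & \cdot & \cdot
     \end{bmatrix}, \qquad
 B = A^{-1} = \begin{bmatrix}
       b_0 & & & \\
       b_1 & b_0 & & \\
       b_2 & b_1 & b_0 & \\
       \cdot & \cdot & \cdot & \cdot
     \end{bmatrix}.
\]
The question is how $b_k$ and the partial sums $u_k=b_0+\ldots+b_k$ behave for large $k.$
Jaffard~\cite{jaffard} studied boundedly invertible matrices with summable polynomial decay, and Vecchio~\cite{vecchio} studied monotone sequences with a positive limit.
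Between these lies \emph{slow decay}, where $a_k\to0$ but $\sum|a_k|=\infty.$
The main theorem of Ford, Savostyanov and Zamarashkin~\cite[Theorem~1 and Remark~1]{fsz} states that monotone slow decay implies $u_k\to0.$

Under these conditions the differences $d_k=a_{k-1}-a_k$ form a probability distribution with infinite mean, and $u$ is its renewal sequence.
The result is therefore a case of the theorem of Erd\H{o}s, Feller and Pollard~\cite{efp}, which has many proofs.
Some couple two Markov chains, as in~\cite[\S1.8]{norris}.
Others use Fourier integrals and the Riemann--Lebesgue lemma; a recent example is due to Koga~\cite{koga}.

The simplest earlier proof we know is the elementary one in~\cite{efp}, see also~\cite[Ch.~XIII]{feller}; the proof in~\cite{fsz} is of the same type.
One first shows by induction that $0\leq u_k\leq1,$ and extracts a subsequence converging to $\limsup u_k.$
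Next, one splits the recurrence for $u_k$ into a chosen term, a finite remainder and a small tail, to show that a shifted subsequence has the same limit.
A second induction repeats the shift, and the resulting limits are substituted into another relation, $\sum_{j\leq n} a_ju_{n-j}=1.$

In the proof below, the single identity~\eqref{eq:sos} does the work of the a priori bounds, the extremal subsequence, the tail estimate and the additional relation.
It consists of two sums with non-negative terms.
The first shows that $u$ is eventually almost constant along arithmetic progressions of a suitable step and any fixed length.
The second shows that every long progression of this kind contains a small element.

The ingredients have precedents.
Identity~\eqref{eq:sos} is a discrete, summed form of the quadratic energy identity for Volterra operators with non-increasing kernels, see~\cite[Ch.~18]{gls} and~\cite{vz}.
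The closest arguments we know are those of Londen~\cite{londen}, who used such energy estimates for the asymptotics of nonlinear Volterra equations, and of Kendall~\cite{kendall}, who followed R\'enyi in proving the Markov chain limit theorem with a monotone functional.
Passing from small differences to a limit by means of divergent weights is also standard, cf.~\cite[Lemma~3.1]{koga}.
Our contribution is the observation that one finite identity supplies both of the estimates which this last step needs.

Section~\ref{DEF} fixes the notation and Section~\ref{DEC} proves the main theorem, without using any result from the literature.
The remaining sections are supplements.
Sections~\ref{RATE} and~\ref{CONVEX} recover the results of~\cite{fsz} on $p$--norms and on slow log--convex decay, and Section~\ref{NUM} evaluates the identity in a small example.

\section{Preliminaries and definitions} \label{DEF}
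\begin{definition}
As in~\cite{fsz}, we call the sequence $u_k=b_0+\ldots+b_k,$ $k\geq0,$ the \emph{fundamental matrix}, and put $d_k=a_{k-1}-a_k$ for $k\geq1.$
\end{definition}
The following recurrence is well known.
\begin{statement}\label{st:rec}
The fundamental matrix satisfies
\begin{equation}\label{eq:rec}
 u_0=1, \qquad u_k=\sum_{i=0}^{k-1} d_{k-i}u_i \quad\mbox{for}\quad k\geq1.
\end{equation}
\end{statement}
\begin{proof}
Write $a(z)=\sum a_kz^k,$ and similarly for the other sequences, as formal power series.
Then $b(z)=(1-z)u(z)$ and $a(z)(1-z)=1-d(z).$
Hence $1=a(z)b(z)=(1-d(z))u(z),$ which is~\eqref{eq:rec}.
\end{proof}

\section{The decay of the fundamental matrix} \label{DEC}
\begin{statement}\label{st:sos}
For every $n\geq0,$
\begin{equation}\label{eq:sos}
 \sum_{0\leq i<k\leq n} d_{k-i}\,(u_k-u_i)^2 \;+\; \sum_{k=0}^n (a_k+a_{n-k})\,u_k^2 \;=\; 2.
\end{equation}
\end{statement}
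\begin{proof}
Expand the squares.
In the first sum $u_k^2$ has the coefficient
\[
 (d_1+\ldots+d_k)+(d_1+\ldots+d_{n-k})=2-a_k-a_{n-k},
\]
so its total coefficient is $2.$
By~\eqref{eq:rec}, the mixed products add up to $-2\sum_{k=1}^n u_k^2.$
What remains is $2u_0^2=2.$
\end{proof}

\begin{theorem}\label{main}
Let $1=a_0\geq a_1\geq a_2\geq\ldots\geq0$ and $\sum_{k=0}^\infty a_k=\infty.$
If $a$ is not constant, in particular if $a_k\to0,$ then $u_k\to0.$
\end{theorem}
\begin{proof}
All terms in~\eqref{eq:sos} are non-negative.
Fix $l$ with $d_l>0.$
The first sum gives $d_l\sum_{k\geq l}(u_k-u_{k-l})^2\leq2.$
Thus $u_k-u_{k-l}\to0,$ and so
\begin{equation}\label{eq:diff}
 u_n-u_{n-jl}\to0 \quad\mbox{as } n\to\infty, \qquad\mbox{for each fixed } j.
\end{equation}
Fix $N$ and put $s_N=a_0+a_l+\ldots+a_{Nl}.$
For $n\geq Nl$ the second sum gives
\[
 \sum_{j=0}^N a_{jl}\,u_{n-jl}^2\leq2, \qquad\mbox{hence}\qquad \min_{0\leq j\leq N}|u_{n-jl}|\leq\sqrt{2/s_N}.
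\]
Together with~\eqref{eq:diff}, this yields $\limsup_{n\to\infty}|u_n|\leq\sqrt{2/s_N}.$
Now let $N\to\infty$: by monotonicity, $l\,s_N\geq a_0+a_1+\ldots+a_{Nl}\to\infty.$
\end{proof}

This proves the main theorem of~\cite{fsz} in full, including the case $a_1=1,$ which is treated there separately.
For $a_1<1$ the identity also gives an explicit bound.
\begin{corollary}\label{cor}
With the assumptions of Theorem~\ref{main}, $b_k\to0.$
If moreover $a_1<1,$ then $\sum_{k=1}^\infty b_k^2\leq 1/(1-a_1).$
\end{corollary}
\begin{proof}
The first claim follows from $b_k=u_k-u_{k-1}.$
For the second, keep in~\eqref{eq:sos} only the terms with $i=k-1$ and the term $a_0u_0^2=1.$
\end{proof}

Since the sign of $u_k$ was never used, the argument also applies to block matrices, for which the entries of $u_k$ can be negative.
\begin{remark}\label{block}
Let $I=a_0\succeq a_1\succeq\ldots\succeq0$ be real symmetric $m\times m$ blocks, where $\succeq$ is the positive semidefinite order.
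If $a_k\to0$ and $\lambda_{\min}(a_0+\ldots+a_N)\to\infty,$ then $u_k\to0.$
\end{remark}
\begin{proof}
Take a unit vector $v$ and put $x_k=u_kv.$
The computations in Statements~\ref{st:rec} and~\ref{st:sos} give
\[
 \sum_{0\leq i<k\leq n}(x_k-x_i)^\top d_{k-i}(x_k-x_i)+\sum_{k=0}^n x_k^\top(a_k+a_{n-k})x_k=2.
\]
Hence $\|x_n\|^2\leq2,$ and $d_j(x_n-x_{n-j})\to0$ for every $j.$
Choose $r$ such that $d_1+\ldots+d_r=I-a_r$ is invertible, and put $l=r!.$
Telescoping with step $j$ gives $d_j(x_n-x_{n-l})\to0$ for each $j\leq r,$ and adding these relations gives $x_n-x_{n-l}\to0.$
With $s_N$ defined as before, the second sum now yields $\limsup_n x_n^\top s_Nx_n\leq2.$
Since $l\,s_N\succeq a_0+\ldots+a_{Nl},$ we have $\lambda_{\min}(s_N)\to\infty,$ and therefore $x_n\to0.$
\end{proof}

\section{Summability in $p$--norms} \label{RATE}
The \emph{decay rate} of a bounded sequence is the supremum of $1/p$ over those $p\in[1,\infty]$ for which its $p$--norm is finite.
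In~\cite[Theorem~3]{fsz}, Young's convolution inequality is used to show that the rates of $a$ and $u$ add up to at most $1.$
H\"older's inequality is sufficient for this.
\begin{theorem}
If $\|a\|_p<\infty$ and $\|u\|_q<\infty$ with $1\leq p,q\leq\infty,$ then $1/p+1/q\leq1.$
\end{theorem}
\begin{proof}
Every coefficient of $a(z)u(z)=1/(1-z)$ equals $1.$
Therefore
\[
 n+1=\sum_{i+j\leq n}a_iu_j\leq\sum_{i=0}^n|a_i|\;\sum_{j=0}^n|u_j|\leq\|a\|_p\|u\|_q\,(n+1)^{2-1/p-1/q},
\]
and the claim follows as $n\to\infty.$
\end{proof}

\section{The inverse matrix in the log--convex case} \label{CONVEX}
The next result is~\cite[Theorem~5]{fsz}.
The sign property in it is due to Kaluza~\cite{kaluza}, and we reproduce its classical proof, see~\cite[Ch.~IV]{hardy}.
\begin{theorem}
Let $a$ satisfy the assumptions of Theorem~\ref{main}, and let $a_k^2\leq a_{k-1}a_{k+1}$ for $k\geq1.$
Then $b_k\leq0$ for $k\geq1,$ and $\sum_{k=0}^\infty|b_k|=2.$
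\end{theorem}
\begin{proof}
Monotonicity and divergence force all $a_k$ to be positive, and the ratios $a_{k+1}/a_k$ are non-decreasing.
For $k\geq1,$ eliminate $b_0$ from the equations $\sum_{j=0}^k a_{k-j}b_j=0$ and $\sum_{j=0}^{k+1}a_{k+1-j}b_j=0$ to get
\[
 a_kb_{k+1}=\sum_{j=1}^k\left(a_{k+1}a_{k-j}-a_ka_{k+1-j}\right)b_j.
\]
The brackets are non-negative and $b_1=-a_1<0,$ so by induction $b_k\leq0$ for all $k\geq1.$
Consequently $\sum_{k=0}^n|b_k|=2-u_n,$ which tends to $2$ by Theorem~\ref{main}.
\end{proof}

\section{Numerical example} \label{NUM}
For $a_k=1/(k+1)$ we have $d_1=\frac12,$ $d_2=\frac16,$ and~\eqref{eq:rec} gives $u_0=1,$ $u_1=\frac12,$ $u_2=\frac5{12}.$
With $n=2,$ the two sums in~\eqref{eq:sos} are
\[
 \frac12\cdot\frac14+\frac12\cdot\frac1{144}+\frac16\cdot\frac{49}{144}=\frac5{27}
 \qquad\mbox{and}\qquad
 \frac43+\frac14+\frac43\cdot\frac{25}{144}=\frac{49}{27},
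\]
and their total is $2.$

\section{Conclusion}
For a triangular Toeplitz matrix with monotone slow decay, the decay of the fundamental and inverse matrices follows from identity~\eqref{eq:sos}.
Monotonicity makes its terms non-negative, one strict decrease of $a$ makes the differences $u_n-u_{n-l}$ small, and the divergence of $\sum a_k$ makes $u_n$ itself small.
The same identity bounds the $2$--norm of the sequence $b$ when $a_1<1,$ and covers symmetric blocks under the assumptions of Remark~\ref{block}.

\end{document}
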